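# High-Accuracy Sampling on Convex Bodies: Lower Bounds for a Fixed Budget of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal samplers for a strongly log-concave density on a convex body in $\mathbb R^p$ see the body through Euclidean or Gauge projections, and stop after a prescribed number of them. We ask how accurate any sampler with such a fixed budget can be. For the standard Gaussian restricted to an unknown body containing the unit ball, $n$ Gauge projections leave a worst-case error of at least $c\,n^{-Cn/p}$ in $\mathsf W_1$ and in total variation, even if each projection comes with one outer normal. This holds for all $n,p\geqslant2$ with absolute constants. A small error $\delta$ therefore costs $\Omega(p\Lambda/\log(p\Lambda))$ Gauge projections, where $\Lambda=\log(1/\delta)$. On the bodies that prove this bound in high dimension, $\mathcal O(\Lambda)$ Euclidean projections suffice in total variation. In fixed dimension the difference disappears: for bodies lying between two given balls, the optimal budget for either projection is asymptotic to $\frac{p-1}{2}\Lambda/\log\Lambda$ as $\delta\to0$.

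## 1 Introduction

Let $\mathcal K\subset\mathbb R^p$ be a convex body and let $f$ be a smooth, strongly convex function. Constrained sampling asks for a random point whose law is close to

$$\nu(\mathrm d\theta)\propto e^{-f(\theta)}\mathbf 1_{\mathcal K}(\theta)\,\mathrm d\theta .$$

Extending Brosse et al. (2017), Yu (2024) replaces the constraint by the penalty $\|\theta-\mathrm P_{\mathcal K}(\theta)\|^2/(2\lambda^2)$, where $\mathrm P_{\mathcal K}$ is a projection, and applies a Langevin algorithm. That paper states the same guarantees for the Euclidean projection and for the cheaper Gauge projection. To reach an error $\varepsilon\sqrt{p/m}$, with $m$ the strong convexity constant, its iteration counts range from $\varepsilon^{-8/3}$ to $\varepsilon^{-7}$.

We study how far such guarantees can be improved when the algorithm is arbitrary, but still learns about $\mathcal K$ through projections and still stops after a prescribed number of them. Geometric random walks show that a polylogarithmic dependence on the accuracy is possible (Lovász & Vempala, 2006; Kook et al., 2024). The lower bounds we know for exact oracles stop growing at a polynomial in $p$, however small the error is (Chewi et al., 2024; Zhou & Suzuki, 2026a; Vempala, 2026). They leave open whether further digits of accuracy eventually become free. Appendix A compares these results with ours and credits the ideas we use.

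Write $\delta$ for the absolute error and $\Lambda=\log(1/\delta)$. Our contributions are the following. All of them concern worst-case error under a fixed budget.

- **Gauge projections.** For every $p\geqslant2$ and every $\delta$ below an absolute constant, $\Omega(p\Lambda/\log(p\Lambda))$ Gauge projections are necessary (Theorem 3.1). This holds for a known standard Gaussian potential and bodies containing the unit ball, even if each projection comes with an outer normal.
- **Euclidean projections.** In the same setting, $\Omega(p\Lambda/(p+\log\Lambda))$ Euclidean projections are necessary. The same is true if a query may minimize a strictly convex function over $\mathcal K$ (Theorem 3.2).
- **A separation.** When $p\geqslant C\log(p\Lambda)$, the first bound is attained on a family of bodies for which $\mathcal O(\Lambda)$ Euclidean projections suffice in total variation (Theorem 3.3).
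- **The exact asymptotic cost.** For fixed dimension and fixed inner and outer radii, the optimal budgets as $\delta\to0$ are asymptotic to $\frac{p-1}2\Lambda/\log\Lambda$ projections of either kind and, when $f$ is unknown, $\frac p2\Lambda/\log\Lambda$ evaluations of $f$ (Theorem 3.4).

Thus, up to a logarithm, the costs of dimension and accuracy multiply for the Gauge projection. The proof moves a parameter of the hard body into the complex plane. The normalizing constant of $\nu$ has a zero there, so a target expectation has a pole, whereas the corresponding expectation for a sampler with few queries can grow only slowly.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_2(r)$ for the closed centered ball of radius $r$, and $[A]=\{1,\dots,A\}$. The Wasserstein and total variation distances are $\mathsf W_q$ and $\mathsf{TV}$. Lower bounds are proved for $\mathsf d=\min\{\mathsf W_1,\mathsf{TV}\}$, so they hold for $\mathsf{TV}$ and for every $\mathsf W_q$. A *test function* is a $1$-Lipschitz function $\phi$ with $\sup\phi-\inf\phi\leqslant1$. It satisfies $|\mu(\phi)-\nu(\phi)|\leqslant\mathsf d(\mu,\nu)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

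## 2 Hard Constraint Sets for Projection Queries

We use the setting of Yu (2024), with the inner radius and the strong convexity constant equal to one.

**Assumption 2.1.** *The set $\mathcal K$ is convex and compact, and $\mathcal B_2(1)\subset\mathcal K$.*

**Assumption 2.2.** *The potential satisfies $\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$ and $\min f=f(0)=0$.*

Except in Section 3.4, the potential is $f(\theta)=\|\theta\|^2/2$ and is known to the sampler. A *sampler with budget $n$* is a measurable randomized algorithm that makes at most $n$ adaptive queries on every run and outputs a point of $\mathbb R^p$. Answers are exact, and computation between queries is unrestricted. We consider two kinds of queries.

**Example 2.1.** *[Gauge query] On input $\theta$, the oracle returns*
$$\mathrm P^G_{\mathcal K}(\theta)=\theta/g_{\mathcal K}(\theta),\qquad g_{\mathcal K}(\theta)=\inf\{t\geqslant1:\theta\in t\mathcal K\}.$$
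*If $\theta\notin\mathcal K$, it also returns one outer unit normal to $\mathcal K$ at this point. At corners the normal is selected by a fixed rule, and the sampler must work for every such rule.*

This query determines membership and a separating hyperplane. It also determines the gradient of the Gauge penalty wherever that gradient exists.

**Example 2.2.** *[Minimization query] The input is a lower semicontinuous convex function $\psi:\mathbb R^p\to(-\infty,\infty]$ that is finite at $0$ and strictly convex on its domain. The oracle returns the minimizer of $\psi$ over $\mathcal K$. The choice $\psi=\|\cdot-\theta\|^2$ gives the Euclidean projection.*

Both of our constructions start from a body with many disjoint caps that together carry substantial mass. For a convex body $\mathcal L$, let $\gamma_{\mathcal L}$ be the standard Gaussian measure conditioned on $\mathcal L$. Put $b_A=\lfloor\log_3(8A)\rfloor$ and $c_0=e^{-2}2^{-16}$.

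**Lemma 2.1.** *Let $A\geqslant2$ and $2\leqslant b\leqslant b_A$ be integers. There exist a convex body $\mathcal L\subset\mathbb R^b$ with $\mathcal B_2(1)\subset\mathcal L\subset\mathcal B_2(2)$, unit vectors $a_1,\dots,a_A$ and a number $t>1$ such that the caps $\mathcal C_i=\{y\in\mathcal L:\langle a_i,y\rangle>t\}$ are pairwise disjoint and*
$$\gamma_{\mathcal L}(\mathcal C_i)\geqslant c_0A^{-1-2/(b-1)}\qquad\text{for every }i\in[A].$$

For $0<\mu<\gamma_{\mathcal L}(\mathcal C_i)$, define $\tau_i(\mu)>t$ by
$$\gamma_{\mathcal L}\{y:\langle a_i,y\rangle>\tau_i(\mu)\}=\mu .$$
Cutting off an unknown subset of the caps at these heights gives the first family.

**Proposition 2.1.** *Let $n\geqslant1$, $A=n+1$ and $2\leqslant b\leqslant\min\{p,b_A\}$. For every sampler with a total budget of $n$ Gauge and minimization queries, there is a body $\mathcal B_2(1)\subset\mathcal K\subset\mathcal B_2(3)$ on which its $\mathsf d$-error is at least $(cA^{-2/(b-1)})^A$.*

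The second family ties many copies of $\mathcal L$ to one scalar coordinate. Take $b=b_A$ and $\eta=3^{-7}c_0$. Then $A^{2/(b-1)}\leqslant3^6$, so each cap has mass at least $3\eta/A$.

Let $B\geqslant1$, $\alpha=B^{-1/2}$ and $p\geqslant1+Bb$. Write $\theta=(x,y_1,\dots,y_B,w)$, with $x\in\mathbb R$, $y_j\in\mathbb R^b$, and $w$ the remaining coordinates, if any. Let $\overline{\mathcal K}=[-1,1]\times\mathcal L^B\times\mathcal B_2(1)$. For a sign matrix $\xi\in\{-1,1\}^{B\times A}$, set

$$\mathcal K_\xi=\Big\{\theta\in\overline{\mathcal K}:\ \langle a_i,y_j\rangle\leqslant\tau_i\Big(\frac\eta Ae^{\xi_{ji}\alpha x}\Big)\ \text{ for all }j\in[B],\ i\in[A]\Big\}.\tag{2.1}$$

Each sign decides whether one cut deepens or recedes as $x$ increases.

**Lemma 2.2.** *Every $\mathcal K_\xi$ is a convex body with $\mathcal B_2(1)\subset\mathcal K_\xi\subset\mathcal B_2(2\sqrt p)$. Under the corresponding target $\nu_\xi$, the density of $x$ on $[-1,1]$ is proportional to*
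$$e^{-x^2/2}\prod_{j=1}^B\Big(1-\frac\eta A\sum_{i=1}^Ae^{\xi_{ji}\alpha x}\Big).\tag{2.2}$$

**Proposition 2.2.** *There are absolute constants $B_0,C_0\geqslant1$ with the following property. Let $B_0\leqslant B\leqslant n$, $A=20n$ and $p\geqslant1+Bb_A$. For a suitable fixed choice of normals, every sampler with a budget of $n$ Gauge queries has $\mathsf d$-error at least $e^{-C_0n/B}$ on some $\mathcal K_\xi$.*

## 3 Query Complexity of Constrained Sampling

Table 1 collects the results. They apply to any sampler built on the proximal framework, since each gradient of the surrogate potential uses one query to $\mathcal K$.

To pass to the normalization of Yu (2024), take $\delta=\varepsilon\sqrt p$. For $\varepsilon\leqslant1/p$, this gives $\frac12\log(1/\varepsilon)\leqslant\Lambda\leqslant\log(1/\varepsilon)$.

| | All $p\geqslant2$ | Family of Corollary 3.3, in $\mathsf{TV}$ | Fixed $p$ and radii, $\delta\to0$ |
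|---|---|---|---|
| Gauge | $\Omega\big(\frac{p\Lambda}{\log(p\Lambda)}\big)$ | $\Theta\big(\frac{p\Lambda}{\log(p\Lambda)}\big)$ | $\sim\frac{p-1}2\frac{\Lambda}{\log\Lambda}$ |
| Euclidean | $\Omega\big(\frac{p\Lambda}{p+\log\Lambda}\big)$ | $\mathcal O(\Lambda)$ | $\sim\frac{p-1}2\frac{\Lambda}{\log\Lambda}$ |

Table 1: Budget of projections needed for worst-case error $\delta=e^{-\Lambda}$. Here and below, $\delta\leqslant\delta_0$ for a sufficiently small absolute constant $\delta_0$.

### 3.1 Gauge Projections

**Theorem 3.1.** *Let $n,p\geqslant2$ and $f=\|\cdot\|^2/2$. Every sampler with a budget of $n$ Gauge queries has worst-case $\mathsf d$-error at least*
$$c\,n^{-Cn/p}$$
*over the convex bodies $\mathcal B_2(1)\subset\mathcal K\subset\mathcal B_2(2\sqrt p)$.*

**Corollary 3.1.** *For $\delta\leqslant\delta_0$, a sampler with error at most $\delta$ on all these bodies, in $\mathsf{TV}$ or in any $\mathsf W_q$, needs a budget of at least $c\,p\Lambda/\log(p\Lambda)$ Gauge queries.*

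At $\delta=e^{-p}$, for example, the bound is $\Omega(p^2/\log p)$, although the oracle supplies separating hyperplanes. For smaller $\delta$ it exceeds any fixed power of $p$. Theorem 3.4 shows that the exponent $Cn/p$ has the right order as $n\to\infty$.

### 3.2 Euclidean Projections

**Theorem 3.2.** *Let $n\geqslant1$, $p\geqslant2$ and $f=\|\cdot\|^2/2$. Every sampler with a total budget of $n$ Gauge and minimization queries has worst-case $\mathsf d$-error at least*
$$\big(c\,n^{-2/(p-1)}\big)^{n+1}$$
*over the convex bodies $\mathcal B_2(1)\subset\mathcal K\subset\mathcal B_2(3)$.*

**Corollary 3.2.** *For $\delta\leqslant\delta_0$, error at most $\delta$ on all these bodies requires a budget of at least $c\,p\Lambda/(p+\log\Lambda)$ such queries.*

In particular, no finite budget permits exact sampling, even in the plane. Moreover, $\Omega(\log(1/\delta))$ Euclidean projections are needed as soon as $p\geqslant\log\log(1/\delta)$.

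### 3.3 Separating the Two Projections

**Theorem 3.3.** *Fix any family (2.1) and any $\delta\in(0,1)$. There is a sampler with a budget of $4\log_2(1/\delta)+12$ Euclidean projections whose $\mathsf{TV}$ error is at most $\delta$ on every $\mathcal K_\xi$. The same accuracy is reached with $B$ times as many membership queries.*

**Corollary 3.3.** *Let $\delta\leqslant\delta_0$ and $p\geqslant C\log(p\Lambda)$. There is a family of bodies in $\mathbb R^p$, satisfying Assumption 2.1, on which the optimal budget for $\mathsf{TV}$ error $\delta$ is $\Theta(p\Lambda/\log(p\Lambda))$ Gauge queries, but only $\mathcal O(\Lambda)$ Euclidean projections.*

The reason is that a ray stops at the first cut it meets, whereas one Euclidean projection can inspect a cut in each of the $B$ blocks.

### 3.4 The Exact Cost in Fixed Dimension

We now let the potential be unknown as well. A query to $f$ returns its value and gradient at a point.

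**Theorem 3.4.** *Fix $p\geqslant2$, $D\geqslant3$ and $M>1$, and measure the error in $\mathsf{TV}$ or in $\mathsf W_q$, $1\leqslant q<\infty$. Consider samplers with error at most $\delta$ on all pairs $(\mathcal K,f)$ that satisfy Assumptions 2.1 and 2.2 and $\mathcal K\subset\mathcal B_2(D)$. As $\delta\to0$, the smallest possible budgets of queries to $\mathcal K$ and to $f$ are, respectively,*
$$\Big(\frac{p-1}2+o(1)\Big)\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad\text{and}\qquad\Big(\frac p2+o(1)\Big)\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$
*The lower bounds allow Gauge and minimization queries. A single sampler attains both budgets and accesses $\mathcal K$ only through membership queries.*

When only the dependence on accuracy is tracked, as in Table 1 of Yu (2024), this is the exact limit of any improvement in the total number of queries.

## 4 Discussion

**Fixed budgets.** The restriction to fixed budgets is essential. In fixed dimension and with fixed radii, rejection sampling is exact at bounded expected cost. Our results still limit the tails of exact samplers. Stopping such a sampler after $n$ Gauge queries and applying Theorem 3.1 shows that, on some body, it needs more than $n$ queries with probability at least $c\,n^{-Cn/p}$.

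**Dependence on the dimension.** Corollary 3.1 is tight on the family of Corollary 3.3, and for all bodies in the limit $\delta\to0$. We do not prove a matching upper bound for all bodies at moderate accuracy. The exponentially large $n$ needed to see the rate in Theorem 3.4 is unavoidable: by Theorem 3.2, the error is at least $e^{-Cn}$ whenever $n\leqslant e^p$.

**Limitation.** We count queries rather than parallel rounds. The results concern the best possible sampler, and do not determine the exponents of the individual Langevin schemes in Yu (2024).

## References

- J. Achddou, J. Lam-Weil, A. Carpentier and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. *ALT*, 2019.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- I. Bárány. A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.*, 2001.
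- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- N. Brosse, A. Durmus, É. Moulines and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- W. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 1992.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Y. Kook, S. Vempala and M. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. *NeurIPS*, 2024.
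- L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
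- L. Yu. Log-concave sampling on compact supports: a versatile proximal framework, 2024. Revised with Y. Yu and S. Zhang as *Randomized midpoint method for log-concave sampling under constraints*, arXiv:2405.15379.
- H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026a.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026b.
- H. Zhou, B. Wang and M. Sugiyama. The adaptive complexity of parallelized log-concave sampling. arXiv:2408.13045, 2024.

## A Relation to Previous Works on Sampling Lower Bounds

For unconstrained targets, Chewi et al. (2024) and Zhou & Suzuki (2026b) prove lower bounds at constant accuracy. Zhou & Suzuki (2026a) obtain a bound for Gaussians that is logarithmic in the accuracy and capped at $p$. Zhou et al. (2024) rule out very accurate sampling in almost linearly many parallel rounds, and also treat box constraints. With noisy gradients, accuracy has a polynomial cost (Chen et al., 2026; Ou & Wang, 2026). For exact gradients in fixed dimension, Ou & Wang show that the *expected* cost does not depend on the accuracy.

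For convex bodies, the closest result is the nearly quadratic membership lower bound of Vempala (2026) for uniform sampling. It is larger than ours at constant accuracy. Ours allows a stronger oracle and keeps growing as $\delta\to0$.

Corollary 3.1 resembles the $\Omega(p\log(1/\delta))$ bound of Nemirovski & Yudin (1983) for optimization, but it has a different cause. Optimization remains costly for algorithms that fail with constant probability. In sampling, the cost of further digits arises on rare runs.

Several ingredients are borrowed:

- Representing query algorithms by polynomials, and symmetrizing them, goes back to Minsky & Papert (1969) and Nisan & Szegedy (1994).
- Nacu & Peres (2005) use a complex coin bias to show that fast Bernoulli factories can only simulate analytic functions. Lemma B.2 is a quantitative version of that idea for Gauge queries.
- Lemma 2.1 is inspired by the random polytope of Nazarov (2003). We constrain pairs of normals in order to make the caps disjoint.
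- The sampler in Theorem 3.4 combines tangent envelopes (Gilks & Wild, 1992) with the approximation scheme of Dudley (1974) and Bronshtein & Ivanov (1975).

Achddou et al. (2019) prove minimax bounds on rejection rates within the class of adaptive rejection samplers. The rate $n^{-2n/(p-1)}$ also governs the probability that $n$ random points are in convex position (Bárány, 2001).

## B Proofs of Section 2

### B.1 Proofs of Lemma 2.1 and Lemma 2.2

*Proof of Lemma 2.1.* We work in the unit ball of $\mathbb R^b$, with its volume normalized to one, and dilate at the end. Let $\sigma(s)$ be the fraction of the unit sphere on which the first coordinate exceeds $s$.

A maximal subset of the sphere with mutual distances greater than $1$ has at most $3^b$ points, by comparing volumes. The balls of radius $1$ around its points cover the sphere, so $\sigma(1/2)\geqslant3^{-b}\geqslant1/(8A)$. Hence there is $s\in[1/2,1)$ with $\sigma(s)=1/(8A)$.

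Put $\ell=\sqrt{1-s^2}$, and let $\kappa$ be the ratio of the volumes of the unit balls in dimensions $b-1$ and $b$. The spherical sector over the cap of height $s$ lies in the double cone with apexes $0$ and $e_1/s$ and base radius $\ell$. Therefore $\sigma(s)\leqslant2\kappa\ell^{b-1}/b$. The ball contains the double cone over its equator, so $2\kappa/b\leqslant1$. It follows that
$$\frac{\kappa\ell^{b-1}}b\geqslant\frac1{16A},\qquad \ell^2\geqslant(8A)^{-2/(b-1)}\geqslant\frac{A^{-2/(b-1)}}{64}.\tag{B.1}$$

Let $h=\ell^2/(8b)$, and draw $a_1,\dots,a_{4A}$ independently and uniformly from the sphere. Define
$$S_i=\{y\in\mathcal B_2(1):s+h<\langle a_i,y\rangle\leqslant s+2h\},\qquad S_i'=\{y\in S_i:\langle a_j,y\rangle\leqslant s\text{ for all }j\ne i\}.$$
The sections of $S_i$ orthogonal to $a_i$ have squared radius at least $\ell^2-4h=\ell^2(1-\frac1{2b})$. Thus the common volume $v$ of the sets $S_i$ satisfies
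$$v\geqslant\tfrac12\kappa\ell^{b-1}h\geqslant\frac{\ell^2}{256A}.$$

For fixed $y\in\mathcal B_2(1)$, each event $\langle a_j,y\rangle>s$ has probability at most $1/(8A)$. A union bound gives $\mathbb E\operatorname{vol}(S_i')\geqslant v/2$. Fix a realization with $\sum_i\operatorname{vol}(S_i')\geqslant2Av$. Each term is at most $v$, so at least $A$ terms are at least $v/4$. Keep $A$ such indices and relabel them.

Consider the convex body
$$\{y\in\mathcal B_2(1):\langle a_i+a_j,y\rangle\leqslant2(s+h)\text{ for all }i\neq j\}.$$
It contains $\mathcal B_2(1/2)$ and every retained $S_i'$. Its caps $\{\langle a_i,y\rangle>s+h\}$ are pairwise disjoint. Let $\mathcal L$ be its dilation by $2$, and put $t=2(s+h)$. The Gaussian density varies by a factor of at most $e^2$ on $\mathcal B_2(2)$, so $\gamma_{\mathcal L}(\mathcal C_i)\geqslant e^{-2}v/4$. The claim now follows from (B.1). $\square$

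*Proof of Lemma 2.2.* Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence
$$u\mapsto\log\gamma_{\mathcal L}\{y:\langle a_i,y\rangle>u\}$$
is concave. It is also continuous and strictly decreasing on $[t,\max_{y\in\mathcal L}\langle a_i,y\rangle)$. Its inverse $z\mapsto\tau_i(e^z)$ is therefore concave and continuous.

The arguments of $\tau_i$ in (2.1) are at most $e\eta/A<\gamma_{\mathcal L}(\mathcal C_i)$. So all constraints in (2.1) are well defined, closed and convex. The two inclusions follow from $\tau_i>1$ and $2+4B\leqslant4p$.

Given $x$, the blocks are independent under $\nu_\xi$. The parts removed from block $j$ are disjoint and have $\gamma_{\mathcal L}$-masses $\eta e^{\xi_{ji}\alpha x}/A$. This gives (2.2). $\square$

### B.2 Proof of Proposition 2.1

We begin with a finite difference argument.

**Lemma B.1.** *Let targets $\nu_S$ be indexed by the subsets $S\subset[A]$. Suppose that for each query there is an index $i$ such that the answer depends on $S$ only through $\mathbf 1\{i\in S\}$. Suppose also that a test function satisfies*
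$$\nu_S(\phi)=\frac{\phi_0}{1-\mu|S|},\qquad \phi_0>0,\quad0<A\mu<1.$$
*Then every sampler with budget $A-1$ has $\mathsf d$-error at least $\phi_0\,(A\mu/(2e))^A$ for some $S$.*

*Proof.* Let $G(S)$ be the expected value of $\phi$ at the output. With its randomness fixed, the sampler is a decision tree of depth less than $A$. Every leaf leaves some bit unread, so $\sum_S(-1)^{|S|}G(S)=0$.

On the other hand, taking $A$ successive differences of $k\mapsto(1-\mu k)^{-1}$ gives
$$\Big|\sum_S(-1)^{|S|}\nu_S(\phi)\Big|=\frac{\phi_0\,A!\,\mu^A}{\prod_{k=0}^A(1-\mu k)}\geqslant\phi_0\Big(\frac{A\mu}e\Big)^A.$$
One of the $2^A$ errors $|G(S)-\nu_S(\phi)|$ is at least $2^{-A}$ times this quantity. $\square$

*Proof of Proposition 2.1.* Take $\mathcal L$ from Lemma 2.1 and $\mu=\frac12c_0A^{-1-2/(b-1)}$. Write $\theta=(y,w)$ with $y\in\mathbb R^b$. Set
$$\mathcal K_\emptyset=\mathcal L\times\mathcal B_2(1),\qquad\mathcal K_S=\{\theta\in\mathcal K_\emptyset:\langle a_i,y\rangle\leqslant\tau_i(\mu)\text{ for all }i\in S\}.$$
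These bodies lie between $\mathcal B_2(1)$ and $\mathcal B_2(3)$. The closed caps $\mathcal D_i=\{\theta\in\mathcal K_\emptyset:\langle a_i,y\rangle\geqslant\tau_i(\mu)\}$ are pairwise disjoint.

Given a minimization query $\psi$, let $z$ minimize $\psi$ over $\mathcal K_\emptyset$. The answer is $z$ unless $z\in\mathcal D_i$ for some $i\in S$.

In that case, let $z'$ minimize $\psi$ over $\mathcal K_{\{i\}}$. We must have $z'\in\mathcal D_i$, since otherwise a small step from $z'$ toward $z$ would stay in $\mathcal K_{\{i\}}$ and decrease $\psi$. Thus $z'$ lies in no other cap. It belongs to $\mathcal K_S\subset\mathcal K_{\{i\}}$ and is the answer. So the answer depends on at most one bit, whose index is determined by $\psi$.

The Gauge projection is the minimization query given by $\|\cdot-\theta\|^2$ restricted to the segment $[0,\theta]$. The normal cone at the answer depends on the same single bit, because the other closed caps avoid that point. We let the oracle return the lexicographically first unit vector of this cone.

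Finally, $\phi=(1-\|y\|)_+$ vanishes on all the caps. Hence $\nu_S(\phi)=\phi_0/(1-\mu|S|)$, where
$$\phi_0=\gamma_{\mathcal L}(\phi)\geqslant\tfrac12\gamma_{\mathcal L}(\mathcal B_2(1/2))\geqslant\tfrac12\,4^{-b}\geqslant2^{-7}A^{-2}\geqslant2^{-6A}.$$
Lemma B.1 completes the proof. $\square$

### B.3 Proof of Proposition 2.2

We first describe how a Gauge query reads the matrix $\xi$. This also fixes the choice of normals.

Given $\theta$, let $s_0$ be the largest $s\leqslant1$ with $s\theta\in\overline{\mathcal K}$. The point $s_0y_j$ lies in at most one cap of $\mathcal L$. Let $i(j)$ be its index, or $1$ if there is none. In block $j$, only the constraint with index $i(j)$ can cut the segment $[0,s_0\theta]$.

Let $s_j^{+}$ and $s_j^{-}$ be the largest values of $s\leqslant s_0$ allowed by this constraint under the two signs. Call the sign giving the smaller value the *stopping sign* of block $j$, choosing $+$ in case of equality. The oracle proceeds as follows.

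1. Order the blocks by increasing $\min\{s_j^+,s_j^-\}$, breaking ties by index.
2. Read the entries $\xi_{j,i(j)}$ in this order, until one equals its stopping sign or all blocks have been read.
3. Return $s_*\theta$, where $s_*$ is the smallest value allowed by the entries read.

The unread blocks allow values at least $s_*$, so this is the Gauge projection. If $s_*<1$, the returned point is on the boundary of the convex set cut out of $\overline{\mathcal K}$ by the constraints just read. That set contains $\mathcal K_\xi$, and the oracle returns its lexicographically first outer unit normal there. The whole rule depends only on $\xi$ and $\theta$.

Call $z\in[0,1]$ *admissible* if it is an integer multiple of $2\sqrt B/A$. Since $A$ is even, there are then sign matrices in which every row has mean $z/\sqrt B$. Let $\mathbb P_z$ be the uniform law on these matrices.

**Lemma B.2.** *Let $A=20n$, $B\geqslant400$ and $|\phi|\leqslant1$. For each sampler with a budget of $n$ Gauge queries, there is a polynomial $G$ with two properties. For admissible $z$, $G(z)$ is the expectation of $\phi$ at the output when $\xi\sim\mathbb P_z$. For complex $z$ with $|z|\leqslant\sqrt B/20$,*
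$$|G(z)|\leqslant\exp(12n|z|^2/B).$$

*Proof.* Fix the randomness of the sampler and put $u=z/\sqrt B$. Each query reads at most one entry in each row. Suppose that a new entry is read in a row where $k\leqslant n$ entries, with sum $\Sigma$, have already been read. Its two values have conditional probabilities
$$\frac{1\pm\zeta}2,\qquad\zeta=\frac{Au-\Sigma}{A-k}.$$
The probability of a complete run is a product of such factors, and hence a polynomial in $u$ of degree at most $nB$.

We evaluate these products at complex $u$ with $|u|\leqslant1/20$. Then $|\zeta|\leqslant1/9$ and $|\operatorname{Im}\zeta|\leqslant2|u|$. Put $\Delta=4|u|^2$. Since $|1\pm\zeta|\leqslant1\pm\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2$, we obtain
$$\Big|\frac{1+\zeta}2\Big|+\Big|\frac{1-\zeta}2\Big|\leqslant1+\Delta,\qquad\Big|\frac{1\pm\zeta}2\Big|\leqslant\frac59 .$$

We claim that, from any stage within a query, the weights of all ways to finish that query have total modulus at most $1+3\Delta$. We use backward induction. Entries that are already known cause no branching. At a new entry, the stopping sign ends the query. If its weight has modulus $a'$ and the other weight has modulus $a$, the total is at most
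$$a'+a(1+3\Delta)\leqslant1+\Delta+\tfrac53\Delta\leqslant1+3\Delta .$$

Over $n$ queries, the weights of all runs therefore have total modulus at most $(1+3\Delta)^n\leqslant e^{12n|u|^2}$. Multiply each weight by the value of $\phi$ at the output, sum, and average over the randomness of the sampler. The polynomials being averaged have bounded degree and are uniformly bounded on a disc, so their average is a polynomial with the stated properties. $\square$

By (2.2), when all rows have mean $z/\sqrt B$, the density of $x$ is proportional to
$$W_B(x,z)=e^{-x^2/2}\Big(\frac{1-\eta\cosh(\alpha x)-\eta\alpha z\sinh(\alpha x)}{1-\eta}\Big)^B .$$
For a function $\phi$ of $x$, define the polynomials
$$Z_B(z)=\int_{-1}^1W_B(x,z)\,\mathrm dx,\qquad N_B(z)=\int_{-1}^1\phi(x)W_B(x,z)\,\mathrm dx .$$
The target expectation of $\phi$ is exactly $N_B(z)/Z_B(z)$. The next lemma locates a pole of this ratio.

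**Lemma B.3.** *There are absolute constants $\rho\geqslant1$ and $c_1,C_1>0$ such that the following holds for all sufficiently large $B$. There exist a test function $\phi(x)$ with $|\phi|\leqslant1$ and a complex number $z_B$ with $|z_B|\leqslant\rho$ for which*
$$Z_B(z_B)=0,\qquad|N_B(z_B)|\geqslant c_1,\qquad\sup_{|z|\leqslant5\rho}\max\{|Z_B(z)|,|N_B(z)|\}\leqslant C_1 .$$

*Proof.* Put $\beta=\eta/(1-\eta)$ and $a=(1+\beta)/2<1$. As $B\to\infty$,
$$W_B(x,z)\longrightarrow e^{-ax^2-\beta zx},\tag{B.2}$$
uniformly for $|x|\leqslant1$ and $z$ in compact sets.

For imaginary $z$, we have $W_B(-x,z)=\overline{W_B(x,z)}$, so $Z_B(z)$ is real. At $z=\mathrm i\omega/\beta$ its limit is
$$\int_{-1}^1e^{-ax^2}\cos(\omega x)\,\mathrm dx=\frac{2e^{-a}\sin\omega}\omega+\mathcal O(\omega^{-2}),$$
by two integrations by parts. Fix $\omega_1>0$ at which this limit is negative. Since $Z_B(0)>0$, for large $B$ there is $\omega_B\in(0,\omega_1)$ such that $Z_B$ vanishes at $z_B=\mathrm i\omega_B/\beta$.

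Take $\rho=\max\{1,\omega_1/\beta\}$ and $\phi(x)=\cos(\omega_Bx)/(2+\omega_1)$. By (B.2),
$$(2+\omega_1)N_B(z_B)=\int_{-1}^1e^{-ax^2}\cos^2(\omega_Bx)\,\mathrm dx+o(1).$$
The integral is at least $1/(2e)$, because $\int_{-1}^1\cos^2(\omega x)\,\mathrm dx\geqslant1/2$ for every $\omega$. The uniform upper bound also follows from (B.2). $\square$

*Proof of Proposition 2.2.* Let $\delta$ be the largest error of the sampler on the bodies $\mathcal K_\xi$. Choose $B_0$ so that Lemma B.3 applies and $5\rho\leqslant\sqrt{B_0}/20$. Take $\phi$ from Lemma B.3 and $G$ from Lemma B.2, and set
$$\Psi=Z_BG-N_B .$$
This polynomial satisfies:

- $|\Psi(z)|\leqslant C_1\delta$ at every admissible $z$;
- $|\Psi(z_B)|\geqslant c_1$;
- $|\Psi(z)|\leqslant H:=2C_1e^{300\rho^2n/B}$ for $|z|\leqslant5\rho$.

Since $n/B\geqslant1$, there is an absolute constant $C_2\geqslant1$ such that $k=\lceil C_2n/B\rceil$ satisfies $2^{-k}H\leqslant c_1/2$. Moreover,
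$$k\cdot\frac{2\sqrt B}A\leqslant\frac{C_2}{5\sqrt B}\leqslant1$$
after enlarging $B_0$. Hence some integer multiple $h$ of $2\sqrt B/A$ lies in $[\frac1{2k},\frac1k]$. The nodes $0,h,\dots,kh$ are admissible.

Let $I$ be the polynomial of degree at most $k$ that interpolates $\Psi$ at these nodes. Lagrange's formula gives
$$|I(z_B)|\leqslant C_1\delta\sum_{j=0}^k\frac{(2\rho)^k}{h^kj!(k-j)!}=C_1\delta\,\frac{(4\rho)^k}{h^kk!}\leqslant C_1\delta\,(8e\rho)^k .$$
Hermite's remainder formula gives
$$|\Psi(z_B)-I(z_B)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|z|=5\rho}\frac{\Psi(z)}{z-z_B}\prod_{j=0}^k\frac{z_B-jh}{z-jh}\,\mathrm dz\bigg|\leqslant\frac54\,2^{-k-1}H\leqslant\frac{c_1}2 .$$
Consequently $C_1\delta(8e\rho)^k\geqslant c_1/2$. Since $k\leqslant2C_2n/B$ and $n/B\geqslant1$, we conclude that $\delta\geqslant e^{-C_0n/B}$. $\square$

## C Proofs of Section 3

*Proof of Theorem 3.2 and Corollary 3.2.* Apply Proposition 2.1 with $b=\min\{p,b_A\}$. If $b=p$, then $A^{-2/(b-1)}\geqslant\frac14n^{-2/(p-1)}$. If $b=b_A$, then $A^{-2/(b-1)}\geqslant3^{-6}$. This proves the theorem.

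An error $\delta\leqslant\delta_0$ therefore forces $n\geqslant2$ and $\Lambda\leqslant Cn(1+(\log n)/p)$. If $n\geqslant\Lambda$, the corollary is immediate. Otherwise, it follows by bounding $\log n$ by $\log\Lambda$. $\square$

*Proof of Theorem 3.1 and Corollary 3.1.* Put $A=20n$, so that $b_A\leqslant C\log n$. Let
$$B=\min\{n,\lfloor(p-1)/b_A\rfloor\}.$$
There are three cases. In the last two we use the bodies of Proposition 2.1, which lie in $\mathcal B_2(\sqrt5)\subset\mathcal B_2(2\sqrt p)$.

- If $B\geqslant B_0$, apply Proposition 2.2 and note that $n/B\leqslant1+Cn(\log n)/p$.
- If $n<B_0$, Theorem 3.2 bounds the error below by an absolute constant.
- Otherwise $p\leqslant C\log n$. Theorem 3.2 then bounds the logarithm of the inverse error by $Cn(1+(\log n)/p)\leqslant Cn(\log n)/p$.

This proves the theorem. For $\delta\leqslant\delta_0$ it gives $n\log n\geqslant cp\Lambda$. Either $n\geqslant p\Lambda$ or $\log n\leqslant\log(p\Lambda)$, and the corollary follows in both cases. $\square$

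*Proof of Theorem 3.3.* **Reading the signs.** One Euclidean projection reads any chosen entry from every row. Given $i_1,\dots,i_B$, choose $y_j\in\mathcal L$ with $\langle a_{i_j},y_j\rangle=\tau_{i_j}(\eta/A)$. Project the point $(2B+1,y_1,\dots,y_B,0)$.

Its squared distance to $(1,0,\dots,0)\in\mathcal K_\xi$ is at most $4B^2+4B<(2B+1)^2$. Its projection therefore has first coordinate $x'>0$. The section of $\mathcal K_\xi$ at $x'$ is a product, and $y_j$ belongs to its $j$-th factor exactly when $\xi_{j,i_j}=-1$. So the projection leaves $y_j$ unchanged exactly when $\xi_{j,i_j}=-1$.

Alternatively, the same entry is read by one membership query, at $x=1$ with the other blocks equal to zero. This will give the last claim of the theorem.

**Sampling the first coordinate.** Let $q_{\pm1}(x)=1-\eta e^{\pm\alpha x}$. Consider the law on $[-1,1]\times[A]^B$ with density proportional to
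$$e^{-x^2/2}\prod_{j=1}^Bq_{\xi_{j,i_j}}(x).$$
Its first marginal is (2.2). We run its two-block Gibbs sampler, starting from $x=0$.

Given $x$, the indices are independent. Draw each by rejection from the uniform law on $[A]$, accepting with probability $q_{\xi_{j,i_j}}(x)/\max_\pm q_{\pm1}(x)$. The rejection probability is at most
$$1-\frac{\min_\pm q_{\pm1}(x)}{\max_\pm q_{\pm1}(x)}\leqslant3\eta\alpha .\tag{C.1}$$
One projection performs a trial in every unfinished row. Whatever the past, the number $T$ of projections in this update satisfies
$$\mathbb P(T>l)\leqslant B(3\eta\alpha)^l\leqslant4^{-l}\qquad(l\geqslant2).$$
Hence $\mathbb E\,2^T\leqslant8$. Given the indices and their signs, updating $x$ needs no query.

The conditional law of the indices has a product density relative to the uniform law. By (C.1), each factor is within $4\eta\alpha$ of one, and it has mean one. The $\chi^2$ divergence from the uniform law is thus at most $(1+16\eta^2/B)^B-1\leqslant1/4$, so the total variation distance is at most $1/4$. Any two of these conditional laws are therefore within $1/2$ of each other. After $k$ sweeps, the law of $x$ is within $2^{-k}$ of (2.2) in total variation.

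**Sampling the other coordinates.** Given $x$, propose $y_j$ from $\gamma_{\mathcal L}$ conditioned on
$$\langle a_i,y_j\rangle\leqslant\tau_i(\eta e^{-\alpha|x|}/A)\qquad\text{for all }i.$$
This set contains the true section. A proposal lies in at most one cap, so one sign decides whether to accept it. The rejection probability again obeys (C.1), so the number of projections has the same exponential moment bound. The coordinates $w$ need no query.

By Markov's inequality, the $k+1$ stages together exceed $4(k+1)$ projections with probability at most $8^{k+1}2^{-4(k+1)}=2^{-k-1}$. In that event, stop at the budget and output $0$. The total variation error is at most $2^{1-k}$. Taking $k=\lceil\log_2(2/\delta)\rceil$ proves the theorem. $\square$

*Proof of Corollary 3.3.* Take
$$B=\Big\lfloor\frac{c'p}{\log(p\Lambda)}\Big\rfloor,\qquad n=\Big\lfloor\frac{B\Lambda}{2C_0}\Big\rfloor,\qquad A=20n,$$
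where $c'$ is a small absolute constant. The hypotheses ensure $B_0\leqslant B\leqslant n$. Since $n\leqslant p\Lambda$, the choice of $c'$ ensures $1+Bb_A\leqslant p$. By Proposition 2.2, $n$ Gauge queries leave an error of at least $\sqrt\delta>\delta$. Theorem 3.3 gives both upper bounds. $\square$

*Proof of Theorem 3.4.* In this proof, constants may depend on $p$, $D$ and $M$.

**Lower bounds.** The bound for queries to $\mathcal K$ follows by taking logarithms in Theorem 3.2.

For a budget of $n$ queries to $f$, let $\mathcal K=\mathcal B_2(1)$ and $A=n+1$. Place $A$ disjoint closed balls of radius $h=cA^{-1/p}$, with centers $\theta_i$, in $\{1/2<\|\theta\|<1\}$. Fix a nonzero smooth function $\chi\geqslant0$ with compact support in the open unit ball, and set
$$f_S(\theta)=\frac{1+M}4\|\theta\|^2+\sum_{i\in S}s_ih^2\chi\Big(\frac{\theta-\theta_i}h\Big).$$
Assumption 2.2 holds whenever $0\leqslant s_i\leqslant s$, for a small constant $s>0$.

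With $s_i=s$, each bump removes a fraction at least $\mu=c'h^{p+2}$ of the unperturbed normalizing constant. Decrease each $s_i$ until the fraction is exactly $\mu$. A query to $f_S$ depends on at most one bit. Lemma B.1, with $\phi=(\frac12-\|\theta\|)_+$, gives an error of at least $(cn^{-2/p})^{n+1}$. This proves the second lower bound.

**Envelopes.** Put $N=\Lambda e^{-\sqrt{\log\Lambda}}$. Then $\log N\sim\log\Lambda$, and $N(\log N)^{C}=o(\Lambda/\log\Lambda)$ for every fixed $C$.

Query $f$ on an $N^{-1/p}$-net of $\mathcal B_2(D)$ with $\mathcal O(N)$ points. The maximum $\hat f$ of the resulting tangent planes satisfies
$$0\leqslant f-\hat f\leqslant CN^{-2/p}\quad\text{on }\mathcal B_2(D).$$

Next, let $h=N^{-1/(p-1)}$, and take an $h$-net of the sphere of radius $3D$ with $\mathcal O(N)$ points. For each net point $y$, compute a number $d_y$ with
$$\operatorname{dist}(y,\mathcal K)-h^2\leqslant d_y\leqslant\operatorname{dist}(y,\mathcal K).$$
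Here we use Grötschel et al. (1988, Theorem 4.3.13). Given inner and outer balls and a membership oracle, the minimum of a known Lipschitz convex function over a convex body can be approximated deterministically, with a number of queries polynomial in the logarithm of the inverse precision. The total cost is $N(\log N)^{\mathcal O(1)}$.

Define
$$\mathcal K^+=\{\theta\in\mathcal B_2(D):\|\theta-y\|\geqslant d_y\text{ for every net point }y\}\supset\mathcal K .$$
Let $\theta\in\mathcal K^+\setminus\mathcal K$, and let $v$ be the unit vector pointing from its Euclidean projection to $\theta$. Choose $l\geqslant2D$ with $\|\theta+lv\|=3D$, and a net point $y=\theta+lv+u$ with $\|u\|\leqslant h$. The supporting hyperplane with normal $v$ gives the first of the inequalities
$$\operatorname{dist}(y,\mathcal K)\geqslant\operatorname{dist}(\theta,\mathcal K)+l+\langle v,u\rangle,\qquad\|y-\theta\|\leqslant l+\langle v,u\rangle+\frac{h^2}{2l}.$$
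Together with $\|y-\theta\|\geqslant d_y$, they yield $\operatorname{dist}(\theta,\mathcal K)\leqslant2h^2$. Hence $\mathcal K^+\subset(1+2h^2)\mathcal K$, and $\operatorname{vol}(\mathcal K^+\setminus\mathcal K)\leqslant CN^{-2/(p-1)}$.

**Rejection.** Propose $\theta$ from the known density proportional to $e^{-\hat f}\mathbf 1_{\mathcal K^+}$. Evaluate $f(\theta)$, and keep the proposal with probability $e^{\hat f(\theta)-f(\theta)}$. If it is kept, test membership and output it if $\theta\in\mathcal K$. Otherwise repeat.

A trial fails with probability at most $CN^{-2/p}$. A membership test, when performed, fails with probability at most $CN^{-2/(p-1)}$. Abort after $k_f$ failed trials or $k_{\mathcal K}$ failed membership tests, and then output a draw from the uniform law $\upsilon$ on $\mathcal B_2(1)$.

An accepted point has law $\nu$, independently of the preceding failures. The output law is therefore $(1-\varpi)\nu+\varpi\upsilon$, where
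$$\varpi\leqslant(CN^{-2/p})^{k_f}+(CN^{-2/(p-1)})^{k_{\mathcal K}} .$$
For any fixed $c>0$, we obtain $\varpi\leqslant c\delta$ with
$$k_f\sim\frac p2\frac\Lambda{\log\Lambda},\qquad k_{\mathcal K}\sim\frac{p-1}2\frac\Lambda{\log\Lambda}.$$
This proves the upper bound in total variation.

**Wasserstein distances.** Let $X\sim\nu$ and $Y\sim\upsilon$ be independent, and put $X_s=(1-s)X+sY$. Each $X_s$ lies in $\mathcal K$ and has density at most $2^p\max\{\|\nu\|_\infty,\|\upsilon\|_\infty\}$. Thus the vector measure
$$J(\mathrm d\theta)=\int_0^1\mathbb E\big[(Y-X)\mathbf 1\{X_s\in\mathrm d\theta\}\big]\,\mathrm ds$$
is supported in $\mathcal K$, has a density bounded by $C$, and satisfies $\operatorname{div}J=\nu-\upsilon$.

For $s\leqslant1/2$, the measures $\nu_s=(1-s)\nu+s\upsilon$ have densities bounded below by $c$ on $\mathcal K$. They solve the continuity equation with the uniformly bounded velocity $v_s=J/\nu_s$. For $q>1$, such a curve satisfies
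$$\mathsf W_q(\nu_0,\nu_\varpi)\leqslant\int_0^\varpi\|v_s\|_{L^q(\nu_s)}\,\mathrm ds\leqslant C\varpi$$
by Ambrosio et al. (2008, Theorem 8.3.1). The case $q=1$ follows from $\mathsf W_1\leqslant\mathsf W_2$. $\square$
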